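# Compactness and the metric large-deviation principle for the kernel density estimator of a reversible Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an irreducible reversible Markov chain with an invariant density, such that some power of its transition operator is uniformly integrable. For non-negative kernels and bandwidths with $h_n\to0$, $nh_n^d\to\infty$, Lei (2006) proved a local large-deviation principle (LDP) for the kernel density estimator in the $L^1$ norm. Under the same assumptions, we determine when it can be strengthened to the metric LDP, which covers all uniformly continuous statistics of the estimator. The metric LDP holds if the transition operator is compact. For every non-compact operator it fails, for all such kernels and bandwidths at once, after a suitable measure-preserving relabelling of the states. We also construct a hypercontractive Doeblin chain for which the minimum $L^1$-distance test between two fixed densities has no error exponent, for any such kernel and any such bandwidth with $\inf_n h_{n+1}/h_n>0$.

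*Keywords:* compact operators; hypercontractivity; kernel density estimator; large deviations; minimum-distance test; reversible Markov chains

## 1. Introduction

Let $(X_n)_{n\ge0}$ be a Markov chain on $\mathbb R^d$ with transition kernel $P$, and write $\mathbb P_\nu$ for its law when $X_0\sim\nu$. We work throughout under the hypotheses of Lei (2006).

**(H1)** The chain is irreducible and reversible, with invariant probability $\mu(dx)=f(x)dx$.

**(H2)** There is $N_0\ge1$ for which the functions $(P^{N_0}v)^2$, $\|v\|_{L^2(\mu)}\le1$, are uniformly integrable under $\mu$.

A *kernel* is any probability density $K$ on $\mathbb R^d$, and $K_h=h^{-d}K(\cdot/h)$. The estimator of $f$ is
$$f_n^*=K_{h_n}*L_n,\qquad L_n=\frac1{2n}\sum_{i=0}^{n-1}(\delta_{X_i}+\delta_{X_{i+1}}),$$
where the bandwidth satisfies
$$h_n\to0,\qquad nh_n^d\to\infty.\tag{1.1}$$

For independent data, Devroye (1983) showed that (1.1) characterizes $L^1$ consistency, and Louani (2000) found the large deviations of $\|f_n^*-f\|_1$. Lei *et al.* (2003) obtained a weak LDP for $f_n^*$ itself. Lei and Wu (2005) extended these results to uniformly ergodic chains. Under (H1) and (H2), Lei (2006) proved an LDP for $f_n^*$ in the weak topology, estimates for the tails of $\|f_n^*-f\|_1$, and the exact rate for small norm balls. All three are governed by the Donsker–Varadhan entropy $J$.

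The level sets of $J$ need not be norm-compact, even for independent data, so the result on small balls does not yield a contraction principle. For instance, it does not give the probability that $f_n^*$ is closer to an alternative density than to $f$. The appropriate global statement is the metric LDP of Borovkov and Mogulskii (2010), which is preserved by uniformly continuous maps (Vysotsky 2021).

The purpose of this paper is to decide whether Lei's theorem can be improved to a metric LDP. It can when $P$ is compact on $L^2(\mu)$; to our knowledge this has not been recorded even for independent data. Our main point is that (H2) does not suffice, and that compactness is the weakest sufficient condition that is invariant under measure-preserving relabellings of the states.

The obstruction has a simple description. A non-compact chain can couple oscillations of the empirical measure at two very different small scales. If the bandwidth lies between them, the estimator displays only the coarser oscillation. The chain can then produce it at a cost below its entropy, by also producing the finer one.

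Section 2 states the results and Section 3 collects the lemmas. Sections 4–7 contain the proofs.

## 2. Main results

Let $\mathcal P$ be the set of probability densities in $L^1=L^1(\mathbb R^d,dx)$. Distances between densities are taken in $\|\cdot\|_1$. The letter $V$ denotes a bounded Borel function, with supremum norm $\|V\|$, and $\langle g,V\rangle=\int gV\,dx$. We write $\|\cdot\|_{\mu,p}$ for the norm of $L^p(\mu)$ and $\langle\cdot,\cdot\rangle_\mu$ for the scalar product of $L^2(\mu)$. For $L\ge1$, let $\mathcal A(L)$ be the set of initial laws $\nu\ll\mu$ with $\|d\nu/d\mu\|_{\mu,2}\le L$. Put
$$J(g)=\sup\Big\{\int g\log\frac{u}{Pu}\,dx:\ u\ge1\text{ bounded Borel}\Big\}$$
if $g\in\mathcal P$ and $g\,dx\ll\mu$, and $J(g)=\infty$ otherwise. Let $C_a=\{J\le a\}$.

We say that $f_n^*$ satisfies the *metric LDP* if, for every Borel set $A\subset L^1$,
$$-\inf_{A^\circ}J\le\liminf_n\frac1n\log\mathbb P_\mu(f_n^*\in A)\le\limsup_n\frac1n\log\mathbb P_\mu(f_n^*\in A)\le-\lim_{\varepsilon\to0}\inf_{A^\varepsilon}J,$$
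where $A^\circ$ is the interior of $A$ and $A^\varepsilon$ is its open $\varepsilon$-neighbourhood. By Lei (2006, Theorem 2.3), shrinking balls around $g$ have rate $J(g)$. Hence the lower bound always holds, and no other lower semicontinuous rate function is possible. The upper bound is equivalent to
$$\limsup_n\frac1n\log\mathbb P_\mu\big(\operatorname{dist}(f_n^*,C_a)\ge\varepsilon\big)\le-a\qquad\text{for all }a,\varepsilon>0.\tag{2.1}$$
The usual upper bound for closed sets can fail even for independent data (Remark 4.2).

We begin with what is true under (H2) alone: the level sets must be smoothed.

**Theorem 2.1.** *Assume* (H1), (H2) *and* (1.1). *For all $a,\varepsilon>0$ and $L\ge1$,*
$$\limsup_n\frac1n\log\sup_{\nu\in\mathcal A(L)}\mathbb P_\nu\big(\operatorname{dist}(f_n^*,K_{h_n}*C_a)\ge\varepsilon\big)\le-a,\tag{2.2}$$
$$\liminf_n\ \inf_{g\in C_a,\ \nu\in\mathcal A(L)}\Big\{\frac1n\log\mathbb P_\nu\big(\|f_n^*-K_{h_n}*g\|_1<\varepsilon\big)+J(g)\Big\}\ge0.\tag{2.3}$$

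The uniformity in (2.3) lets $g$ oscillate at scales that depend on $n$. It reduces our question to a deterministic one. Set
$$\Lambda(V)=\log\|e^{V/2}Pe^{V/2}\|_{L^2(\mu)\to L^2(\mu)},\qquad S_hV(x)=\int V(x+hz)K(z)\,dz.$$

**Theorem 2.2.** *Assume* (H1), (H2) *and* (1.1). *Then $f_n^*$ satisfies the metric LDP if and only if*
$$\sup_{\|V\|\le M}\big[\Lambda(S_{h_n}V)-\Lambda(V)\big]\longrightarrow0\qquad\text{for every }M>0.\tag{2.4}$$
*In that case* (2.1) *holds uniformly over initial laws in each $\mathcal A(L)$.*

A *relabelling* is a Borel bijection $T$ of $\mathbb R^d$ that preserves $\mu$. The chain $(T(X_n))$ again satisfies (H1) and (H2), with the same density $f$. Its transition operator has the same spectrum and the same $L^p\to L^q$ norms as $P$.

**Theorem 2.3.** *Assume* (H1) *and* (H2).

(a) *If $P$ is compact on $L^2(\mu)$, the metric LDP holds for every kernel and every bandwidth satisfying* (1.1). *This is the case whenever some $P^k$ has a transition density with respect to $\mu$.*

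(b) *If $P$ is not compact, there is a relabelling $T$ such that, for the chain $(T(X_n))$, the metric LDP fails for every kernel and every bandwidth satisfying* (1.1).

Part (a) includes independent data and real stationary ergodic Gaussian chains. In case (a), let $\Phi:\mathcal P\to\mathbb R^k$ be bounded and uniformly continuous. By the contraction principle of Vysotsky (2021, Theorem 3.1) and the boundedness of the range, $\Phi(f_n^*)$ satisfies the usual LDP. Its rate function is the lower semicontinuous hull of $z\mapsto\inf\{J(g):\Phi(g)=z\}$. Examples are the Hellinger error and the $L^1$ distance to an arbitrary class of densities.

Without compactness, the failure can be seen in a very simple test. Take
$$f=1_{[0,1)},\qquad f_1=2\cdot1_{[0,1/2)},\qquad \Phi(g)=\|g-f\|_1-\|g-f_1\|_1.$$
The minimum-distance test rejects $f$ in favour of $f_1$ when $\Phi(f_n^*)>0$. Let
$$E_n=-\frac1n\log\mathbb P_\mu\big(\Phi(f_n^*)>0\big).$$

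**Theorem 2.4.** *For every sufficiently large power $N$ of $4$, there is a chain satisfying* (H1) *and* (H2), *with invariant density $1_{[0,1)}$ and*
$$P(x,\cdot)\ge N^{-2}\mu\ \text{ for all }x,\qquad\|P^{N^2}\|_{L^2(\mu)\to L^4(\mu)}=1,$$
*which has the following property. For every kernel, and every bandwidth satisfying* (1.1) *and $\inf_nh_{n+1}/h_n>0$,*
$$0<\liminf_nE_n\le\frac{42}{N^2},\qquad\limsup_nE_n\ge\frac{\log N}{50N^2},\tag{2.5}$$
*and $\Phi(f_n^*)$ satisfies no LDP with speed $n$ under $\mathbb P_\mu$.*

Thus the ratio of the upper to the lower error exponent can be arbitrarily large. This happens although each of $\|f_n^*-f\|_1$ and $\|f_n^*-f_1\|_1$ satisfies an LDP whose rate depends on neither the kernel nor the bandwidth (Remark 4.1). The constants in (2.5) are not optimized, and the proof needs $N$ very large.

## 3. Preliminary lemmas

We use three known consequences of (H1) and (H2). They come from Wu (2000); see Lei (2006, Theorem 2.1 and Section 3).

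**(F1)** Each $C_a$ is convex and weakly compact in $L^1$. By the Dunford–Pettis theorem, $C_a$ is tight and $\{g/f:g\in C_a\}$ is uniformly integrable under $\mu$.

**(F2)** $\Lambda(V)=\sup_g\{\langle g,V\rangle-J(g)\}$, and $\mathbb E_\nu e^{nL_n(V)}\le Le^{n\Lambda(V)}$ for $\nu\in\mathcal A(L)$.

**(F3)** For some $\gamma\in(0,1]$, we have $\mathcal E(v):=\langle v,(I-P)v\rangle_\mu\ge\gamma\operatorname{var}_\mu(v)$ for all $v\in L^2(\mu)$.

If $\|V\|\le M$, the supremum in (F2) is attained in $C_{2M}$. Therefore, for $\|V\|,\|V'\|\le M$,
$$|\Lambda(V)-\Lambda(V')|\le\sup_{g\in C_{2M}}\langle g,|V-V'|\rangle,\tag{3.1}$$
and by (F1) this tends to $0$ uniformly as $\|V-V'\|_{\mu,1}\to0$.

Let $\pi(dx,dy)=\mu(dx)P(x,dy)$, a symmetric measure. For $0\le q\in L^1(\pi)$ put
$$\bar q(x)=\int q(x,y)P(x,dy),\qquad\mathcal H(q)=\int q(x,y)\log\frac{q(x,y)}{\bar q(x)}\,d\pi.$$
The functional $\mathcal H$ is non-negative, positively homogeneous and convex, and it vanishes on constants. The entropy formula of Donsker and Varadhan (1976), in the general form given by Rassoul-Agha and Seppäläinen (2015, Chapter 13), reads as follows.

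**(F4)** If $g\in\mathcal P$ and $g\,dx\ll\mu$, then $J(g)$ is the infimum of $\mathcal H(q)$ over those $q$ for which both marginals of $q\pi$ equal $g\,dx$.

The first lemma is a version of Devroye's (1983) partition argument. Put $\omega(s)=\sup_{|t|\le s}\|K(\cdot-t)-K\|_1$, so that $\omega(s)\to0$ as $s\to0$.

**Lemma 3.1.** *Under* (1.1) *there are partitions $\Psi_n$ of $\mathbb R^d$ into $m_n=o(n)$ Borel sets, and numbers $\varepsilon_n(a)\to0$, such that for every probability measure $\lambda$ and every $g\in C_a$,*
$$\|K_{h_n}*\lambda-K_{h_n}*g\|_1\le d_n(\lambda,g)+\varepsilon_n(a),\qquad d_n(\lambda,g):=\sum_{B\in\Psi_n}\Big|\lambda(B)-\int_Bg\Big|.$$

**Proof.** Let $s_n=(nh_n^d)^{-1/(4d)}$. Take the cubes of a grid of mesh $s_nh_n$ that meet $[-1/s_n,1/s_n]^d$, together with the complement $B_n^\infty$ of their union. Then $m_n=O(s_n^{-2d}h_n^{-d})=o(n)$.

Moving the mass of each cube to its centre changes either convolution by at most $\omega(\sqrt d\,s_n)$. The set $B_n^\infty$ contributes at most
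$$\lambda(B_n^\infty)+\int_{B_n^\infty}g\le\Big|\lambda(B_n^\infty)-\int_{B_n^\infty}g\Big|+2\int_{B_n^\infty}g.$$
So we may take $\varepsilon_n(a)=2\omega(\sqrt d\,s_n)+2\sup_{g\in C_a}\int_{B_n^\infty}g$, which tends to $0$ by (F1). □

**Lemma 3.2.** (a) *The infimum in* (F4) *may be restricted to symmetric $q$. Moreover, $J(g)\ge\mathcal E(\sqrt{g/f})$ whenever $J(g)<\infty$.*

(b) *Given $a>0$ and $\eta\in(0,1)$, there is $M$ such that every $g\in C_a$ admits a symmetric $q$ with*
$$\int q\,d\pi=1,\qquad M^{-1}\le q\le M,\qquad\|\bar qf-g\|_1\le\eta,\qquad\mathcal H(q)\le J(g)+\eta.$$

**Proof.** (a) Write $w=g/f$. Let $q$ be admissible in (F4) with $\mathcal H(q)<\infty$, and put $q^T(x,y)=q(y,x)$. Under $q\pi$, the function $\log(q/w(x))$ is integrable. The function $\log(q/w(y))$ has an integrable negative part, because $t\log t\ge-1/e$. Hence so does $D=\log w(x)-\log w(y)$.

Truncate $\log w$ at $\pm k$. The resulting differences $D_k$ have mean zero, since the marginals agree, and $D_k^\pm\uparrow D^\pm$. So $D$ has mean zero, that is, $\mathcal H(q^T)=\mathcal H(q)$. By convexity we may replace $q$ by $(q+q^T)/2$. For symmetric $q$, Jensen's inequality gives
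$$\mathcal H(q)=\int q\log\frac q{\sqrt{w(x)w(y)}}\,d\pi\ge-\log\langle\sqrt w,P\sqrt w\rangle_\mu\ge\mathcal E(\sqrt w).$$

(b) Choose a symmetric admissible $q_0$ with $\mathcal H(q_0)\le J(g)+\eta/2$. For $t>1$, put $q_1=q_01_{\{q_0\le t^2\}}$ and $q_2=q_0-q_1$. Where $q_0>t^2$, either $w(x)>t$ or $q_0/w(x)>t$. Thus
$$s:=\int q_2\,d\pi\le\int_{\{w>t\}}w\,d\mu+\frac{a+1}{\log t}.$$
By (F1), this tends to $0$ as $t\to\infty$, uniformly in $g\in C_a$. Let $H_2$ be the binary entropy function. Since $q_1q_2=0$ and $H_2$ is concave,
$$\mathcal H(q_1)+\mathcal H(q_2)=\mathcal H(q_0)+\int wH_2(\bar q_2/w)\,d\mu\le\mathcal H(q_0)+H_2(s).$$
Set $\theta=\eta/4$ and $q=(1-\theta)(q_1+s)+\theta$. Then $\int q\,d\pi=1$ and $\theta\le q\le t^2+1$. Also $\|q-q_0\|_{L^1(\pi)}\le2(s+\theta)$ and $\mathcal H(q)\le\mathcal H(q_1)\le\mathcal H(q_0)+H_2(s)$. It remains to take $t$ large, independently of $g$. □

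The last lemma extracts from non-compactness two independent signs that the dynamics couples. Define a bounded self-adjoint operator $R$ by $R1=0$ and $R=2P(I-P)^{-1}$ on the centred functions.

**Lemma 3.3.** *Suppose that $P$ is not compact. There is $c>0$ such that, for every finite Borel partition $\mathcal F$, there are Borel functions $\psi,\chi$ with the following properties. Under $\mu$, the pair $(\psi,\chi)$ is uniform on $\{-1,1\}^2$ and independent of $\mathcal F$, and $\langle\psi,R\chi\rangle_\mu\ge c$.*

**Proof.** *Step 1. Small sets.* We claim that
$$\kappa(\delta):=\sup_{0<\mu(B)\le\delta}\frac{\|R1_B\|_{\mu,2}^2}{\mu(B)}\longrightarrow0\qquad(\delta\to0).$$
Let $y=1_B/\sqrt{\mu(B)}$. By the spectral theorem and Jensen's inequality,
$$\|Py\|_{\mu,2}^{N_0}\le\|P^{N_0}y\|_{\mu,2}\le\sup_{\|v\|_{\mu,2}\le1}\|1_BP^{N_0}v\|_{\mu,2}.$$
The claim follows from (H2), since $\|Ry\|_{\mu,2}\le2\gamma^{-1}\|Py\|_{\mu,2}$.

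*Step 2. A bounded test function.* The essential spectrum of $P$ contains some $\lambda\ne0$, and $\lambda\ne1$ by (F3). Take unit vectors $v_j\to0$ weakly with $\|Pv_j-\lambda v_j\|_{\mu,2}\to0$. Then $\langle v_j,Rv_j\rangle_\mu\to\rho:=2\lambda/(1-\lambda)\ne0$.

Also $v_j-\lambda^{-N_0}P^{N_0}v_j\to0$, so the $v_j^2$ are uniformly integrable. Given $\eta>0$, there are therefore $M$ and simple functions $v_j'$ with $|v_j'|\le M$ and $\|v_j'-v_j\|_{\mu,2}\le\eta$. Put
$$u=\frac{v_j'-\mathbb E_\mu[v_j'\mid\mathcal F]}{4M}.$$
Then $|u|\le1/2$ and $\mathbb E_\mu[u\mid\mathcal F]=0$. Since $\mathbb E_\mu[v_j\mid\mathcal F]\to0$, we have $\|4Mu-v_j\|_{\mu,2}\le2\eta$ for large $j$. Fix $\eta$ small in terms of $\rho$ and $\|R\|$ only. For large $j$,
$$|\langle u,Ru\rangle_\mu|\ge\frac{|\rho|}{32M^2}=:2c,$$
and $c$ does not depend on $\mathcal F$.

*Step 3. Random rounding.* As $\mu$ has no atoms, we can refine $\mathcal F$ into finitely many sets $B_i$ of measure at most $\delta$, on which $u$ takes constant values $u_i$. Independently for each $i$, give $(\psi,\chi)$ the value $(s,t)\in\{-1,1\}^2$ on $B_i$ with probability $\frac14(1+(s+t)u_i)$.

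Both $\psi$ and $\chi$ have expectation $u$. By independence,
$$\mathbb E\|R(\psi-u)\|_{\mu,2}^2\le\sum_i\|R1_{B_i}\|_{\mu,2}^2\le\kappa(\delta),$$
and likewise for $\chi$. Hence
$$\langle\psi,R\chi\rangle_\mu-\langle u,Ru\rangle_\mu=\langle R(\psi-u),\chi\rangle_\mu+\langle u,R(\chi-u)\rangle_\mu$$
tends to $0$ in probability as $\delta\to0$.

For $A\in\mathcal F$, the variable $\mu(A\cap\{(\psi,\chi)=(s,t)\})$ has mean $\mu(A)/4$ and variance at most $\delta$. Choose $\delta$ small and a realization for which all these errors are small. Altering $(\psi,\chi)$ on a set of small measure makes the masses exactly $\mu(A)/4$ and leaves $|\langle\psi,R\chi\rangle_\mu|\ge c$. Finally, replace $\chi$ by $-\chi$ if necessary. □

## 4. Proof of Theorem 2.1

### 4.1. Upper bound

We use the method of types on $\Psi_n$, as Beirlant *et al.* (2001) did for independent data. For $p\in\mathbb R^{\Psi_n}$ let
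$$J_n(p)=\inf\Big\{J(g):\int_Bg=p_B\text{ for all }B\in\Psi_n\Big\}.$$
By (F1), $J_n$ is convex with compact level sets, and the infimum is attained when finite. By (F2), its convex conjugate is the restriction of $\Lambda$ to functions that are constant on the cells. So $J_n(p)=\sup_V\{\sum_Bp_BV_B-\Lambda(V)\}$, the supremum being over such functions.

Chebyshev's inequality and (F2) now give
$$\mathbb P_\nu\big(L_n(B)=p_B\text{ for all }B\big)\le Le^{-nJ_n(p)}.$$
The vector $(L_n(B))_B$ takes at most $\binom{2n+m_n}{m_n}=e^{o(n)}$ values. Outside an event of probability at most $Le^{-na+o(n)}$, there is therefore $g\in C_a$ with $d_n(L_n,g)=0$. Lemma 3.1 yields (2.2).

### 4.2. Lower bound

We use the Donsker–Varadhan change of measure, with constants that are uniform in $g\in C_a$. Fix $\eta\in(0,1)$ with $\eta<\varepsilon/3$, and take $M$ and $q$ from Lemma 3.2(b). The kernel
$$\tilde P(x,dy)=\frac{q(x,y)}{\bar q(x)}P(x,dy)$$
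is reversible with respect to $\tilde\mu=\bar q\mu$. Its Dirichlet form satisfies
$$\frac12\int(v(x)-v(y))^2q\,d\pi\ge\frac\gamma M\operatorname{var}_\mu(v)\ge\frac\gamma{M^2}\operatorname{var}_{\tilde\mu}(v).$$
By the spectral theorem, under the stationary law $\tilde{\mathbb P}_{\tilde\mu}$,
$$\operatorname{var}\Big(\frac1n\sum_{i=0}^{n-1}v(X_i)\Big)\le\frac{2M^2}{\gamma n}\tilde\mu(v^2),\tag{4.1}$$
and the same bound holds for $L_n(v)$. Apply this to the indicators of the cells and use the Cauchy–Schwarz inequality:
$$\tilde{\mathbb E}_{\tilde\mu}\,d_n(L_n,\bar qf)\le\Big(\frac{2M^2m_n}{\gamma n}\Big)^{1/2}\to0.$$

Let $\ell(x,y)=\log(q(x,y)/\bar q(x))$, so that $|\ell|\le2\log M$. The average $\ell_n=n^{-1}\sum_{i<n}\ell(X_i,X_{i+1})$ has mean $\mathcal H(q)$. It is the sum of an average of bounded martingale differences and an average of the form (4.1) with $v$ bounded. Its variance is thus $O(1/n)$, with a constant depending only on $M$ and $\gamma$. Consequently the event
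$$W_n=\{d_n(L_n,\bar qf)\le\eta,\ \ell_n\le\mathcal H(q)+\eta\}$$
satisfies $\tilde{\mathbb P}_{\tilde\mu}(W_n^c)\to0$, uniformly in $g$.

For $\nu\in\mathcal A(L)$ we have $\tilde{\mathbb P}_\nu(W_n^c)\le L\sqrt M\,\tilde{\mathbb P}_{\tilde\mu}(W_n^c)^{1/2}$. Hence, for $n$ beyond a threshold independent of $g$ and $\nu$,
$$\mathbb P_\nu(W_n)=\tilde{\mathbb E}_\nu\big[e^{-n\ell_n}1_{W_n}\big]\ge\tfrac12e^{-n(J(g)+2\eta)}.$$
On $W_n$ we have $d_n(L_n,g)\le2\eta$, so $\|f_n^*-K_{h_n}*g\|_1\le2\eta+\varepsilon_n(a)<\varepsilon$ for large $n$. Letting $\eta\to0$ proves (2.3). □

**Remark 4.1.** For any fixed $g_0\in\mathcal P$, the distance $D(f_n^*)=\|f_n^*-g_0\|_1$ satisfies an LDP under (H1), (H2) and (1.1). First, $D(K_h*g)\le D(g)+\|K_h*g_0-g_0\|_1$. Secondly, if $g_n\in C_a$ converges weakly to $g$, then so does $K_{h_n}*g_n$, by (F1) and because $S_hV\to V$ in $L^1(\mu)$. In that case $\liminf D(K_{h_n}*g_n)\ge D(g)$. By weak compactness, $D(K_{h_n}*C_a)$ therefore lies eventually in any $\varepsilon$-neighbourhood of the interval $D(C_a)$. Theorem 2.1 then gives the LDP, with rate the lower semicontinuous hull of $r\mapsto\inf\{J(g):D(g)=r\}$.

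**Remark 4.2.** Take independent uniform data on $[0,1)$ and a Gaussian kernel. Then $f_n^*$ gives mass at least some non-random $\delta_n>0$ to $[0,1)^c$. Let $g_k=f+r_k/2$, where the $r_k$ are the Rademacher functions. Let $k(n)\to\infty$ so slowly that $\|K_{h_n}*g_{k(n)}-g_{k(n)}\|_1\to0$. The set
$$F=\bigcup_n\Big\{g\in\mathcal P:\|g-g_{k(n)}\|_1\le\tfrac18,\ \int_{[0,1)^c}g\ge\delta_n\Big\}$$
is closed, because the $g_k$ are $1/2$ apart. We have $J=\infty$ on $F$, whereas $\mathbb P_\mu(f_n^*\in F)\ge e^{-n(J(g_1)+o(1))}$ by (2.3). So the upper bound for closed sets fails.

## 5. Proof of Theorem 2.2

We use the identity $\langle K_h*g,V\rangle=\langle g,S_hV\rangle$.

*Part 1. Sufficiency.* The function $J^M(u)=\inf_v\{J(v)+M\|u-v\|_1\}$ is convex and Lipschitz on $L^1$. Its conjugate equals $\Lambda$ on the ball of radius $M$ in $L^\infty$, and $+\infty$ elsewhere. By Fenchel duality, (F2) and (2.4),
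$$J^M(K_{h_n}*g)=\sup_{\|V\|\le M}\{\langle g,S_{h_n}V\rangle-\Lambda(V)\}\le J(g)+o(1),$$
uniformly in $g$.

Let $0<a'<a$ and $M=2a/\varepsilon$. For large $n$ and every $g\in C_{a'}$, there is then $v$ with $J(v)+M\|K_{h_n}*g-v\|_1\le a$. Thus $K_{h_n}*C_{a'}$ lies within $\varepsilon/2$ of $C_a$. Apply (2.2) at level $a'$ and let $a'\uparrow a$. This gives (2.1), uniformly over $\mathcal A(L)$.

*Part 2. Necessity.* The supremum in (2.4) is non-negative, as $V=0$ shows. Suppose that, along a subsequence, $\|V_n\|\le M$ and $\Lambda(S_{h_n}V_n)\ge\Lambda(V_n)+3c$ with $c>0$. Let $g_n\in C_{2M}$ attain the supremum in (F2) for $S_{h_n}V_n$. We may assume that $J(g_n)\to b$. For large $n$ and every $v\in C_{b+c}$,
$$\langle K_{h_n}*g_n-v,V_n\rangle\ge\Lambda(S_{h_n}V_n)+J(g_n)-\Lambda(V_n)-(b+c)\ge c.$$
So the ball of radius $c/(2M)$ around $K_{h_n}*g_n$ is at distance at least $c/(2M)$ from $C_{b+c}$. By (2.3), it contains $f_n^*$ with probability at least $e^{-n(b+o(1))}$. Hence (2.1) fails for $a=b+c$. □

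## 6. Proof of Theorem 2.3

### 6.1. Compact operators

We show that, for each $M$,
$$\Delta_M(s):=\sup_{|t|\le s}\ \sup_{\|V\|\le M}|\Lambda(V(\cdot+t))-\Lambda(V)|\longrightarrow0\qquad(s\to0).\tag{6.1}$$
This suffices. Indeed, averaging $\langle g,V(\cdot+hz)\rangle-J(g)\le\Lambda(V)+\Delta_M(h|z|)$ against $K$ gives
$$\Lambda(S_hV)\le\Lambda(V)+\int\Delta_M(h|z|)K(z)\,dz.$$
Since $\Delta_M\le2M$, (2.4) follows by dominated convergence.

Let $P_r=\sum_{i\le r}\lambda_i\langle e_i,\cdot\rangle_\mu e_i$ be a spectral truncation of $P$. Put $D=\operatorname{diag}(\lambda_i)$ and $G_V=(\int e^Ve_ie_jf\,dx)_{i,j\le r}$. Then
$$\|e^{V/2}P_re^{V/2}\|=\|G_V^{1/2}DG_V^{1/2}\|,$$
which is a uniformly continuous function of $G_V$ on $\{0\le G\le e^MI\}$. Translating $V$ by $t$ changes the $(i,j)$ entry by at most
$$e^M\|(e_ie_jf)(\cdot-t)-e_ie_jf\|_1.$$
This tends to $0$ with $t$, independently of $V$.

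Replacing $P_r$ by $P$ changes the operator norm by at most $e^M\|P-P_r\|$, which is arbitrarily small by compactness. Since $e^{\Lambda(V)}\ge e^{-M}$, (6.1) follows.

Now suppose that $P^k$ has a density. If a bounded sequence in $L^\infty(\mu)$ converges weak*, its image under $P^k$ converges almost everywhere and boundedly. So $P^k$ maps bounded subsets of $L^\infty(\mu)$ to relatively compact subsets of $L^2(\mu)$. By (H2), the image under $P^{N_0}$ of the unit ball of $L^2(\mu)$ lies within any prescribed distance of a bounded subset of $L^\infty(\mu)$. Hence $P^{k+N_0}$ is compact, and so is the self-adjoint operator $P$.

### 6.2. Non-compact operators

*Step 1. Erasing a sign can increase $\Lambda$.* Uniformly over $V$ with $\mu(V)=0$ and $\|V\|\le2$,
$$\Lambda(tV)=\tfrac12t^2\langle V,(I+R)V\rangle_\mu+O(|t|^3).\tag{6.2}$$
This is analytic perturbation of the simple isolated eigenvalue $1$ (Kato 1984, Chapter VII; compare Lei 2006, Lemma 3.5). The remainder is uniform by Cauchy's estimate, since $\|e^{zV/2}Pe^{zV/2}-P\|\le e^{2|z|}-1$. The coefficient of $t^2$ is
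$$\tfrac14\langle V,(I+P)V\rangle_\mu+\tfrac14\langle(I+P)V,(I-P)^{-1}(I+P)V\rangle_\mu=\tfrac12\langle V,(I+R)V\rangle_\mu.$$

Let $(\psi,\chi)$ be any pair given by Lemma 3.3, and put $b=c/(1+\|R\|)\le1$. The quadratic form of $I+R$ at $\psi$ exceeds its value at $\psi-b\chi$ by at least $2bc-b^2(1+\|R\|)=bc$. By (6.2) we can fix $t>0$, independently of the pair, such that
$$\Lambda(t\psi)-\Lambda(t(\psi-b\chi))\ge t^2bc/4.\tag{6.3}$$

*Step 2. A generating sequence of signs.* Let $(D_k)$ list a countable dense family in the measure algebra of $\mu$, each member appearing infinitely often. At stage $k$, apply Lemma 3.3 to the partition generated by the signs constructed so far, obtaining $(\psi_k,\chi_k)$. Then cut each atom of the enlarged partition into $2^k$ pieces of equal measure, at most one of which meets both $D_k$ and $D_k^c$. Numbering the pieces in binary gives $k$ further signs.

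Enumerate all these signs as $(r_j)_{j\ge1}$. Under $\mu$ they are independent and symmetric, and they generate the Borel $\sigma$-field modulo null sets. Thus $x\mapsto(r_j(x))_j$ is an isomorphism modulo null sets onto $\{-1,1\}^{\mathbb N}$ with its uniform measure. In particular, every permutation of the signs is induced, almost everywhere, by a relabelling.

*Step 3. Separating the scales.* Set $r_j=0$ on $\{f=0\}$. Being bounded and orthonormal in $L^2(\mu)$, the $r_j$ tend to $0$ weak* in $L^\infty(dx)$. For a given kernel, we have two facts.

- For fixed $j$, $\|S_hr_j-r_j\|_{\mu,1}\to0$ as $h\to0$.
- For a compact interval $H\subset(0,\infty)$, $\sup_{h\in H}\|S_hr_j\|_{\mu,1}\to0$ as $j\to\infty$.

The second follows by dominated convergence, because $\{K_h(\cdot-x):h\in H\}$ is norm-compact in $L^1$ for each $x$.

Fix a dense sequence of kernels in $\mathcal P$. Choose $t_k\downarrow0$, and then $j_1<j_2<\cdots$, so that for the first $k$ of these kernels
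$$\|S_hr_{3k}-r_{3k}\|_{\mu,1}\le\frac1k,\qquad\|S_hr_{3j_k+1}\|_{\mu,1}\le\frac1k\qquad(t_{k+1}\le h\le t_k).$$
By density, for *every* kernel both norms tend to $0$ as $k\to\infty$, uniformly in $h\in[t_{k+1},t_k]$.

By Step 2 there is a relabelling $T$ with $r_{3k}\circ T=\psi_k$ and $r_{3j_k+1}\circ T=\chi_k$ almost everywhere, for all $k$. The required permutation exists because infinitely many signs remain on each side. The chain $(T(X_n))$ has the functional $\Lambda^T(V)=\Lambda(V\circ T)$.

Given a kernel and a bandwidth, define $k=k(n)\to\infty$ by $t_{k+1}<h_n\le t_k$, and put $V_n=t(r_{3k}-br_{3j_k+1})$. Then $\|S_{h_n}V_n-tr_{3k}\|_{\mu,1}\to0$. By (3.1) and (6.3),
$$\Lambda^T(S_{h_n}V_n)-\Lambda^T(V_n)=\Lambda(t\psi_k)-\Lambda(t(\psi_k-b\chi_k))+o(1)\ge t^2bc/4+o(1).$$
So (2.4) fails, and Theorem 2.2 completes the proof. □

**Remark 6.1.** The relabelling cannot be omitted from part (b). On the circle $[0,1)$, let $P$ be the average of independent resampling and convolution with the Cantor–Lebesgue measure $\sigma$. This convolution maps $L^2$ into $L^p$ for some $p>2$ (Oberlin 1982), so (H2) holds. It is not compact, since $\hat\sigma(3^k)=\hat\sigma(1)\ne0$. Yet $\Lambda$ is invariant under rotations, so (3.1) gives (6.1), and the metric LDP holds.

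## 7. Proof of Theorem 2.4

*Step 1. The chain.* Let $N=4^m$, $\theta=N^{-2}$, $\alpha_k=m(2k)^2$ and $\beta_k=m(2k+1)^2$ for $k\ge1$. Expand $x\in[0,1)$ in base $4$. Let $Z_k(x)\in\{0,\dots,N-1\}$ be the integer whose leading base-$4$ digit is digit $\alpha_k$ of $x$, and whose remaining digits are digits $\beta_k+1,\dots,\beta_k+m-1$ of $x$. Call all other digits *free*.

Regard each $Z_k$ as an element of $\mathbb Z/N\mathbb Z$, and each maximal run of $l$ free digits as an element of $\mathbb Z/4^l\mathbb Z$. Up to countable sets, this identifies $[0,1)$ with a compact abelian group $G$, whose Haar measure is Lebesgue measure $\mu$.

Let $W$ be the random walk that resamples all free digits uniformly and adds $\xi=(\xi_k)$ to $Z=(Z_k)$. Here the $\xi_k$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put
$$P=(1-\theta)W+\theta\mu,$$
and $P(x,\cdot)=\mu$ for $x\notin[0,1)$. Then (H1) and the minorization hold, and $J$ is invariant under the translations of $G$.

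The walk $Q$ on a single coordinate $Z_k$ has eigenvalues $\cos^2(\pi r/N)\le e^{-\pi^2r^2/N^2}$, $-N/2<r\le N/2$. For a centred function $v$ of that coordinate, Fourier expansion gives
$$\|Q^{N^2}v\|_\infty\le\Big(2\sum_{r\ge1}e^{-2\pi^2r^2}\Big)^{1/2}\|v\|_2\le\tfrac12\|v\|_2.$$
Writing $\sigma=\|v\|_2$, we get for every constant $c$
$$\mathbb E(c+Q^{N^2}v)^4\le c^4+\tfrac32c^2\sigma^2+\tfrac12|c|\sigma^3+\tfrac1{16}\sigma^4\le(c^2+\sigma^2)^2.$$
So $Q^{N^2}$ is a contraction from $L^2$ to $L^4$. This property passes to tensor products (Bonami 1970), hence to $W^{N^2}$. It also passes to $P^{N^2}$, which is a convex combination of $W^{N^2}$ and $\mu$. In particular (H2) holds.

*Step 2. Densities near the rejection region have high entropy.* Put $a=(\log N)/(50N^2)$. We claim that, for large $N$,
$$\Phi(g)<-1/N\qquad\text{for all }g\in C_a.\tag{7.1}$$
Suppose that $g\in C_a$ and $\Phi(g)\ge-1/N$. Implied constants in this step are absolute.

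Let $v=\mathbb E_\mu[\sqrt g\mid Z]$. Since $P$ resamples the free digits, Lemma 3.2(a) gives
$$\|\sqrt g-v\|_{\mu,2}^2+\mathcal E(v)=\mathcal E(\sqrt g)\le a.$$
Hence $1-a\le\mu(v^2)\le1$ and $\|g-v^2\|_1\le2\sqrt a$. The first digit is free, so $v$ has period $1/2$ on $[0,1)$. A direct computation then gives
$$\Phi(v^2)=-\int(1-|v^2-1|)_+\,d\mu.$$
As $\Phi$ is $2$-Lipschitz, this integral is at most $1/N+4\sqrt a$.

Split $[0,1)$ into
$$A=\{v^2\le1/9\},\qquad S=\{1/9<v^2<3/2\},\qquad B=\{v^2\ge3/2\}.$$
The integrand is at least $1/9$ on $S$, so $\mu(S)=O(N^{-1}\sqrt{\log N})$. Also $\mu(B)\le2/3$, and therefore $\mu(A)\ge1/4$ for large $N$.

We next show that $B$ is small, by a cyclic version of the subadditivity argument of Kindler and O'Donnell (2012). Let $F=(v\vee\frac13)\wedge\sqrt{3/2}$, viewed as a function of $Z$. Put $\Delta=|F(Z+\xi)-F(Z)|$, with $Z$ uniform. Then $\mathbb E\Delta^2\le2\mathcal E(v)/(1-\theta)\le4a$. If neither $Z$ nor $Z+\xi$ lies in $S$, then $\Delta$ is $0$ or exceeds $1/2$. Thus
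$$\mathbb E\Delta\le2\,\mathbb E\Delta^2+\big(2\mu(S)\,\mathbb E\Delta^2\big)^{1/2}=O(N^{-3/2}\log N).$$

Let $U$ be uniform on $\{0,\dots,N-1\}$ and independent of $(Z,\xi)$. For a non-trivial character $\zeta$ of $(\mathbb Z/N\mathbb Z)^{\mathbb N}$,
$$\mathbb E\,\zeta(U\xi)=\mathbb P(\zeta(\xi)=1)\le\tfrac12.$$
The inequality follows by conditioning on all coordinates of $\xi$ except one on which $\zeta$ depends. Use Parseval's identity, then the fact that the oscillation of $F$ is below $1$, and then the triangle inequality along $Z,Z+\xi,\dots,Z+U\xi$. This gives
$$\operatorname{var}_\mu(F)\le\mathbb E\big(F(Z+U\xi)-F(Z)\big)^2\le\mathbb E|F(Z+U\xi)-F(Z)|\le N\,\mathbb E\Delta.$$
Since $\operatorname{var}_\mu(F)\ge\mu(A)\mu(B)/4$, we obtain $\mu(B)=O(N^{-1/2}\log N)$. Hence $\mu(A^c)\le N^{-1/3}$ for large $N$.

Finally, $(v-\frac13)_+$ has $L^2(\mu)$ norm at least $\sqrt{1-a}-\frac13\ge\frac12$, and Dirichlet form at most $a$. Its normalization $y$ vanishes on $A$ and satisfies $\langle y,Py\rangle_\mu\ge1-4a$. The spectral theorem, Jensen's inequality, Hölder's inequality and Step 1 give
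$$(1-4a)^{N^2}\le\langle y,P^{N^2}y\rangle_\mu\le\|y\|_{\mu,4/3}\le\mu(A^c)^{1/4}\le N^{-1/12}.$$
The left-hand side is $N^{-2/25+o(1)}$, and $2/25<1/12$. This contradiction proves (7.1).

From now on $N$ is fixed. Let $\Pi_p$ denote averaging over the intervals $[i4^{-p},(i+1)4^{-p})$, $i\in\mathbb Z$. By the definition of $\omega$, every $g\in\mathcal P$ satisfies
$$\|K_h*(g-\Pi_pg)\|_1\le2\omega(4^{-p}/h),\qquad\|K_h*g-\Pi_p(K_h*g)\|_1\le2\omega(4^{-p}/h).\tag{7.2}$$
Let $c_0=\inf_nh_{n+1}/h_n>0$. For every small $t$, the first $n$ with $h_n\le t$ has $h_n\ge c_0t$. We can therefore select subsequences of bandwidths of any prescribed vanishing order.

*Step 3. Bandwidths between two coordinates.* Take $n=n(k)$ with $h=h_n\asymp4^{-(\beta_k+\alpha_{k+1})/2}$. Put $p=\beta_k+m-1$ and $p'=\alpha_{k+1}-1$. Then $4^ph\to0$ and $4^{p'}h\to\infty$. We claim that
$$\sup_{g\in C_a}\operatorname{dist}(K_h*g,C_a)\to0.\tag{7.3}$$

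The digits after position $p'$ make up whole coordinates of $G$. So $\Pi_{p'}$ is an average of translations of $G$, and $g'=\Pi_{p'}g$ belongs to the closed convex set $C_a$. By (7.2), we may replace $K_h*g$ by
$$\Pi_{p'}(K_h*g')=\int\Pi_{p'}\big[g'(\cdot-hz)\big]K(z)\,dz.$$
As $g'$ is a step function, $\Pi_{p'}[g'(\cdot-hz)]$ is a convex combination of two shifts $g'(\cdot-i4^{-p'})$ with $|i4^{-p'}-hz|\le4^{-p'}$.

Compare the shift $x\mapsto x+i4^{-p'}$ with the translation of $G$ that adds $i$ to the run of digits $p+1,\dots,p'$. They agree outside a subset of $[0,1)$ of measure at most
$$|i|4^{p-p'}\le4^ph|z|+4^{p-p'},$$
which tends to $0$ for each $z$. The two images of $g'$ differ in $L^1$ by at most twice the $g'$-mass of that subset. By (F1) and dominated convergence, replacing each shift by the corresponding group translation causes an error $o(1)$, uniformly in $g\in C_a$. The resulting mixture belongs to $C_a$, which proves (7.3).

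By (7.1) and (7.3), for large $k$ the event $\Phi(f_n^*)>0$ implies $\operatorname{dist}(f_n^*,K_h*C_a)\ge1/(4N)$. So (2.2) gives $\limsup_nE_n\ge a$.

*Step 4. Bandwidths inside a coordinate.* Let $A_k=\{Z_k<N/4\}$, the set where digit $\alpha_k$ is $0$. Put
$$\phi=\sin(4\pi Z_k/N)1_{A_k},\qquad q(x,y)=\frac{\phi(x)\phi(y)}{\langle\phi,P\phi\rangle_\mu},\qquad w_k=\bar q=\frac{\phi\,P\phi}{\langle\phi,P\phi\rangle_\mu}.$$
On $\{\phi>0\}$ we have $P\phi\ge(1-\theta)\cos^2(2\pi/N)\,\phi$. By (F4), for large $N$,
$$J(w_k)\le\mathcal H(q)=\int w_k\log\frac\phi{P\phi}\,d\mu\le-\log\big[(1-\theta)\cos^2(2\pi/N)\big]\le\frac{41}{N^2}.$$

Let $s=N^{-3}$ and $u=(2/s)1_{[0,s/2)}$. Applying (F4) to the measure $u(x)u(y)\,dx\,dy$ and using $P\ge\theta\mu$ gives $J(u)\le\log(2/(s\theta))$. By convexity, $g_k=(1-s)w_k+su$ satisfies $J(g_k)\le42/N^2$ for large $N$.

Now take $n=n(k)$ with $h=h_n\asymp4^{-(\alpha_k+\beta_k)/2}$. The density $w_k$ is a function of $Z_k$ supported on $A_k$, so $\Pi_{\beta_k}w_k=4\cdot1_{A_k}$. Since $A_k$ is a union of $4^{\alpha_k-1}$ intervals,
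$$\|K_h*1_{A_k}-1_{A_k}\|_1\le\int\min(2,4^{\alpha_k}h|z|)K(z)\,dz\to0.$$
Together with (7.2), this yields
$$\|K_h*g_k-g_k^\circ\|_1\to0,\qquad g_k^\circ=4(1-s)1_{A_k}+2\cdot1_{[0,s/2)}.$$
The set $A_k$ has period $1/2$, and a direct computation gives
$$\Phi(g_k^\circ)=2\mu\big([0,s/2)\setminus A_k\big)\to3s/4.$$
For large $k$, therefore, $\Phi\ge s/8$ on the ball of radius $s/4$ around $K_h*g_k$. By (2.3),
$$\limsup_n\frac1n\log\mathbb P_\mu\big(\Phi(f_n^*)\ge s/8\big)\ge-\frac{42}{N^2}.\tag{7.4}$$
In particular, $\liminf_nE_n\le42/N^2$.

*Step 5. Conclusion.* Since $\|f-f_1\|_1=1$, rejection implies $\|f_n^*-f\|_1>1/2$. This event has exponentially small probability by Lei (2006, Theorem 2.2). So $\liminf_nE_n>0$, and (2.5) is proved.

Suppose that $\Phi(f_n^*)$ satisfied an LDP with speed $n$. Its upper bound on $[s/8,\infty)$ and its lower bound on $(0,\infty)$, combined with (7.4), would give $\limsup_nE_n\le42/N^2$. For large $N$ this contradicts Step 3. □
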